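\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1.1in, bottom=1.1in, left=1in, right=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\bf A Short Proof of False Negative Control\\ Under Sparsity and Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual control method of Jeng and Hu screens correlated Gaussian statistics so as to miss a prescribed proportion $\beta$ of the signals. We give a short, self-contained proof of its guarantee, under the original condition on signal intensity and for an arbitrary correlation matrix. The noise is handled by one Fourier inversion, which bounds the error in the false positive count at all large thresholds simultaneously. The guarantee needs a correction. Its printed form says that the false negative proportion is at most $\beta$ with probability tending to one, and we show that this is false even under independence. We prove the bound with $\beta+1/\log\log p$ in place of $\beta$, where $p$ is the number of statistics, and we prove the efficiency claim as printed. Both printed conclusions hold once the nominal level is lowered by $1/\log\log p$ and signals tied at the threshold, if there are any, are selected.
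\end{abstract}

\section{Introduction}

A signal discarded at the screening stage of a genetic or imaging study is seldom recovered later. When signals are too weak to be identified one at a time, a sensible goal is to keep a stated share of them in as short a list as possible. The relevant error measure is the false negative proportion (FNP), the share of signals left off the list.

Several procedures address this goal. \cite{CaiSun} control the mean of the FNP for independent statistics, and \cite{JengChen} treat linear regression. \cite{JengHu} allow an arbitrary correlation matrix. Their dual control method estimates the FNP at every threshold and takes the largest threshold at which the estimate is below a level $\beta$. Their main result, Theorem 2.1, describes the true FNP at that threshold. A version of it appears in \cite{JHSL}.

The proof in \cite{JengHu} first shows that the estimate is consistent at a deterministic threshold, using a variance bound whose proof is deferred to \cite{Jeng21}. It then passes to the selected threshold by conditioning. This step is not justified, because conditioning on that threshold changes the law of the data. What is needed is a bound that is uniform in the threshold. Moreover, consistency can only give $\FNP\le\beta+o_P(1)$, whereas the theorem asserts $\FNP\le\beta$.

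In this paper, we show that the latter assertion is false and give a short proof of the corrected theorem. We write a smoothed count of false positives as an integral of exponentials. The threshold enters the integrand only through a factor of explicit modulus, so uniformity costs nothing. The correlations enter only through the bivariate normal moment generating function. This one calculation replaces both the imported variance bound and the conditioning step.

The closest uniform bounds we know are those of \cite{Hou} and \cite{HuoShimizu} for the empirical distribution of correlated normal variables; see also the pointwise results of \cite{AS}. The two uniform bounds are proved by Hermite expansions and chaining, and they are stated over the whole line, without the gain in the tail that is required here. We use neither tool. Bounding a discrepancy by smoothing and Fourier inversion is a classical idea \citep{Esseen, ET}, and we combine it with an exponential tilt. Squeezing an indicator between two smooth functions is also used by \cite{Hou}, and empirical characteristic functions of test statistics by \cite{JinCai}. From \cite{JengHu} we keep the decomposition of the estimation error and the two first moment bounds, for false positives and for missed signals.

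\section{Method and Theory}

We observe $Z_1,\ldots,Z_p$. An unknown set $I_1$ of $s$ indices carries signals, and its complement $I_0$ carries standard normal noise. For a threshold $t$, let
\[
\mathrm{R}(t)=\sum_{j=1}^p 1_{\{Z_j>t\}},\qquad
\FP(t)=\sum_{j\in I_0}1_{\{Z_j>t\}},\qquad
\FN(t)=\sum_{j\in I_1}1_{\{Z_j\le t\}},
\]
and $\FNP(t)=\FN(t)/s$. Thus $\FNP(t)$ belongs to the rule that selects $Z_j>t$, and the left limit $\FNP(t-)$ belongs to the rule that selects $Z_j\ge t$. With $\bar\Phi=1-\Phi$ the standard normal tail, the estimate and threshold of \cite{JengHu} are
\begin{equation}\label{def:method}
\widehat{\FNP}(t)=\max\Big\{1-\frac{\mathrm{R}(t)-(p-s)\bar\Phi(t)}{s},\ 0\Big\},
\qquad
\hat t(\beta)=\sup\{t:\widehat{\FNP}(t)<\beta\},
\end{equation}
for a level $\beta\in(0,1]$.

\subsection{Theoretical properties under the Gaussian assumption}

The assumptions are those of \cite{JengHu}. Let $\Sig=(\sigma_{jk})$ be any correlation matrix, possibly singular, and suppose that
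\begin{equation}\label{def:model}
(Z_1,\ldots,Z_p)\sim N_p(\mu,\Sig),\qquad s=p^{1-\gamma},\qquad
\|\Sig\|_1:=\sum_{j,k}|\sigma_{jk}|=p^{2-\eta},
\end{equation}
where $\gamma\in(0,1)$ is fixed and $\eta\in[0,1]$. Rounding $s$ to an integer affects only constants below. The mean of $Z_j$ is $0$ for $j\in I_0$ and $A_j>0$ for $j\in I_1$. Put $A_{min}=\min_{j\in I_1}A_j$ and $\mu_{min}=\min\{\mu_1,\mu_2\}$, where
\[
\mu_1=\sqrt{2\gamma\log p},\qquad
\mu_2=\sqrt{(4\gamma-2\eta)_+\log p+4\log\log p}.
\]
The condition on signal intensity is
\begin{equation}\label{cond:A}
A_{min}-\mu_{min}\to\infty .
\end{equation}
Under these assumptions, Theorem 2.1 of \cite{JengHu} makes two claims:
\begin{align}
&P\{\FNP(\hat t(\beta))\le\beta\}\to1, \label{claim1}\\
&P\{\FNP(\tilde t)>\beta-\delta\}\to1\quad\text{for any $\tilde t>\hat t(\beta)$ and any constant $\delta>0$.} \label{claim2}
\end{align}
We prove the following.

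\begin{theorem}\label{thm:main}
Assume (\ref{def:model}) and (\ref{cond:A}), and let $\epsilon_p=1/\log\log p$. Let $\beta\in(0,1]$ be fixed, or depend on $p$ and stay bounded away from zero. Then, with probability tending to one, $\hat t=\hat t(\beta)$ satisfies
\begin{equation}\label{eq:upper}
\FNP(\hat t-)\le\beta+\epsilon_p
\end{equation}
and
\begin{equation}\label{eq:lower}
\FNP(t)>\beta-\epsilon_p\quad\text{for all } t\ge\hat t .
\end{equation}
If $\sigma_{jk}<1$ for all distinct $j,k\in I_1$, then (\ref{eq:upper}) also holds with $\FNP(\hat t)$ in place of $\FNP(\hat t-)$.
\end{theorem}

Inequality (\ref{eq:lower}) contains claim (\ref{claim2}), including the case where $\tilde t$ depends on the data. Inequality (\ref{eq:upper}) is claim (\ref{claim1}) up to a vanishing tolerance and the treatment of ties. To obtain control at exactly $\beta$, apply the theorem at the level $\beta-\epsilon_p$. The rule that selects $Z_j\ge\hat t(\beta-\epsilon_p)$ then has FNP at most $\beta$ with probability tending to one, while every higher threshold has FNP above $\beta-2\epsilon_p$. The same is true of the rule that selects $Z_j>\hat t(\beta-\epsilon_p)$ if no two signals have correlation one.

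Neither difference between (\ref{claim1}) and (\ref{eq:upper}) can be removed.

\begin{proposition}\label{prop:counter}
Fix $\beta,\gamma\in(0,1)$. Conditions (\ref{def:model}) and (\ref{cond:A}) hold in both examples below.
\begin{enumerate}
\item[(i)] Let $\Sig$ be the identity and $A_j=\sqrt{2r\log p}$ for all $j\in I_1$, where $(2\gamma-1)_+<r<1$. Then $\limsup P\{\FNP(\hat t-)\le\beta\}\le1/2$. In particular, (\ref{claim1}) fails whether or not the variable at the threshold is selected.
\item[(ii)] Let all $\sigma_{jk}=1$ and $A_j=\log p$ for all $j\in I_1$. Then $P\{\FNP(\hat t)=1\}\to1$.
\end{enumerate}
\end{proposition}

The failure in (i) has a simple cause. The method aims at $\beta$ with no safety margin, and the false positive count falls on either side of its mean about equally often.

\subsection{FNP control with estimated number of signals}

Suppose that $s$ is replaced in (\ref{def:method}) by any estimator $\hat s\in(0,p]$ with $\hat s/s\to1$ in probability. Then Theorem \ref{thm:main} holds with $\epsilon_p+|\hat s/s-1|$ in place of $\epsilon_p$. The one change needed in the proof is given at the end of Section \ref{sec:proofthm}. We do not study the construction of $\hat s$, for which see \cite{Jeng21}.

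\section{Conclusion and Discussion}

The dual control method attains its target FNP in the limit under the intensity condition that Jeng and Hu proposed, and a vanishing margin turns this into one-sided control. The proof uses only the marginal laws of the signals and the pairwise laws of the noise variables. It also gives a meaning to the term $4\log\log p$ in $\mu_2$: that term cancels the factor $\log p$ that comes from integrating the Fourier kernel.

The version of the theorem in \cite{JHSL} has $4\log\log\log p$ in place of this term. Proposition \ref{prop:counter} applies to it as well. For fixed $\eta\ne2\gamma$, our proof gives the conclusions of Theorem \ref{thm:main} under that weaker condition too. If $\eta<2\gamma$, the two values of $\mu_2$ differ by $o(1)$. If $\eta>2\gamma$, one may take $\tau=2$ in Section \ref{sec:proofthm}, so that $A_{min}\to\infty$ suffices. We make no claim about the weaker condition on the line $\eta=2\gamma$, and we have not examined the supplementary proof in \cite{JHSL}.

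\section{Appendix}

Below, $C$ stands for an absolute constant that may change from line to line. Write
\[
\Delta(t)=\FP(t)-E\,\FP(t)=\FP(t)-(p-s)\bar\Phi(t).
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofthm}

The following lemma is proved in Section \ref{sec:prooflemma}.

\begin{lemma}\label{lem:uniform}
For $2\le\tau\le p$, the variable $W=\sup_{t\ge\tau}|\Delta(t)|$ satisfies
\[
EW\le\min\Big\{p\,e^{-\tau^2/2},\ \ 1+C\,\|\Sig\|_1^{1/2}\,e^{-\tau^2/4}\log p\Big\}.
\]
\end{lemma}

Let $p$ be large and take $\tau=\mu_{min}+1$. The definitions of $\mu_1$ and $\mu_2$ give
\[
p\,e^{-\mu_1^2/2}=s,\qquad
\|\Sig\|_1^{1/2}e^{-\mu_2^2/4}\log p=p^{1-\eta/2-(\gamma-\eta/2)_+}\le s .
\]
Since $\tau^2\ge\mu_{min}^2+2\mu_{min}$ and $\mu_{min}\ge2\sqrt{\log\log p}$, the lemma yields
\[
E(W+1)\le2+Cs\,e^{-\mu_{min}/2}=o(s\epsilon_p).
\]
Also $E\,\FN(\tau)\le s\,\Phi(\tau-A_{min})=o(s)$ by (\ref{cond:A}). By Markov's inequality, with probability tending to one,
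\begin{equation}\label{eq:event}
W+1\le s\epsilon_p\qquad\text{and}\qquad \FN(\tau)+W<\beta s .
\end{equation}

The rest is deterministic. Because $\mathrm{R}=\FP+s-\FN$ and $\beta>0$,
\begin{equation}\label{eq:T}
\T:=\{t:\widehat{\FNP}(t)<\beta\}=\{t:\FN(t)<\beta s+\Delta(t)\}.
\end{equation}
This set is bounded above, as $\widehat{\FNP}(t)\ge1$ for $t\ge\max_jZ_j$. Both $\FN$ and $\Delta$ are right-continuous, so $\T$ has no largest element. Hence $\hat t=\sup\T$ is not in $\T$ and is a limit from below of points of $\T$. On the event (\ref{eq:event}) we have $\tau\in\T$, so $\hat t>\tau$, and (\ref{eq:T}) gives
\[
\FN(\hat t-)\le\beta s+W\qquad\text{and}\qquad \FN(\hat t)\ge\beta s-W .
\]
Since $\FN$ is nondecreasing, (\ref{eq:upper}) and (\ref{eq:lower}) follow. If $\sigma_{jk}<1$ for all distinct $j,k\in I_1$, the signal variables are almost surely distinct, so $\FN(\hat t)\le\FN(\hat t-)+1\le s(\beta+\epsilon_p)$. \qed

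\medskip
When $\hat s$ is used in place of $s$, identity (\ref{eq:T}) holds with $\Delta(t)+(\hat s-s)(\beta-\Phi(t))$ in place of $\Delta(t)$. The same argument then applies with $W+|\hat s-s|$ in place of $W$.

\subsection{Proof of Lemma \ref{lem:uniform}}\label{sec:prooflemma}

By monotonicity, $W\le\FP(\tau)+E\,\FP(\tau)$. So $EW\le2p\bar\Phi(\tau)\le p\,e^{-\tau^2/2}$, which is the first bound.

For the second, squeeze $1_{\{x>0\}}$ between
\[
g_-(x)=(1-e^{-px})_+\qquad\text{and}\qquad g_+(x)=\min\{1,e^{px}\},
\]
and put $G_\pm(t)=\sum_{j\in I_0}g_\pm(Z_j-t)$, so that $G_-\le\FP\le G_+$. As $\int(g_+-g_-)=2/p$ and the normal density is below $1/2$, we have $EG_+(t)-EG_-(t)\le1$. Therefore
\begin{equation}\label{eq:squeeze}
|\Delta(t)|\le1+\max_\pm|G_\pm(t)-EG_\pm(t)| .
\end{equation}

Let $z=a+iy$ with $a=\tau/2\in[1,p/2]$ and $y\in\mathbb{R}$. Direct integration gives
\[
K_\pm(z):=\int_{\mathbb{R}}g_\pm(x)e^{-zx}\,dx=\frac{p}{z(p\mp z)} .
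\]
Thus $|K_\pm(z)|\le\min\{2,\,2/|y|,\,p/y^2\}$, and $\int|K_\pm(z)|\,dy\le C\log p$. Fourier inversion of the continuous integrable function $e^{-ax}g_\pm(x)$ gives $g_\pm(x)=(2\pi)^{-1}\int K_\pm(z)e^{zx}\,dy$ for every $x$. Put $x=Z_j-t$, sum over $j\in I_0$, and subtract the mean using Fubini's theorem:
\begin{equation}\label{eq:inversion}
G_\pm(t)-EG_\pm(t)=\frac1{2\pi}\int_{\mathbb{R}}K_\pm(z)\,e^{-zt}\,S(z)\,dy,
\qquad S(z)=\sum_{j\in I_0}\big(e^{zZ_j}-e^{z^2/2}\big).
\end{equation}
The sum $S(z)$ does not involve $t$, and $|e^{-zt}|\le e^{-a\tau}$ for all $t\ge\tau$. By the normal moment generating function,
\[
E|S(z)|^2=e^{a^2-y^2}\sum_{j,k\in I_0}\big(e^{\sigma_{jk}(a^2+y^2)}-1\big)\le e^{2a^2}\|\Sig\|_1 ,
\]
because the power series shows that $|e^{\sigma u}-1|\le|\sigma|e^{u}$ for $|\sigma|\le1$ and $u\ge0$. Taking absolute values in (\ref{eq:inversion}), we get
\[
E\sup_{t\ge\tau}|G_\pm(t)-EG_\pm(t)|
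\le\frac{e^{-a\tau}}{2\pi}\int_{\mathbb{R}}|K_\pm(z)|\,E|S(z)|\,dy
\le C\,\|\Sig\|_1^{1/2}\,e^{a^2-a\tau}\log p .
\]
Since $a^2-a\tau=-\tau^2/4$, the second bound follows from (\ref{eq:squeeze}). \qed

\subsection{Proof of Proposition \ref{prop:counter}}

(i) Here $\eta=1$, and (\ref{cond:A}) holds because $r>(2\gamma-1)_+$. Let $m=\lfloor\beta s\rfloor+1$, and let $Y$ be the $m$th smallest signal variable. By consistency of sample quantiles, $Y=\sqrt{2r\log p}+O_P(1)$. The noise is independent of $Y$. Given $Y$, the count $\FP(Y)$ is therefore binomial, with variance
\[
(p-s)\bar\Phi(Y)\Phi(Y)=p^{1-r+o_P(1)},
\]
which tends to infinity in probability. The Berry--Esseen theorem, applied conditionally on $Y$, gives $P\{\Delta(Y)>1\}\to1/2$. On that event, almost surely,
\[
\FN(Y)=m\le\beta s+1<\beta s+\Delta(Y).
\]
Then $Y\in\T$ by (\ref{eq:T}), so $\hat t>Y$ and $\FN(\hat t)\ge\FN(\hat t-)\ge m>\beta s$.

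(ii) Here $\eta=0$, and (\ref{cond:A}) holds because $\mu_{min}\le\mu_1=o(\log p)$. All signal variables coincide, so $\FNP(\hat t)$ is $0$ or $1$. By (\ref{eq:lower}), it is positive with probability tending to one. \qed

\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{AS}
Azriel, D. and A. Schwartzman (2015).
The empirical distribution of a large number of correlated normal variables.
{\em Journal of the American Statistical Association} 110, 1217--1228.

\bibitem[Cai and Sun(2017)]{CaiSun}
Cai, T. T. and W. Sun (2017).
Optimal screening and discovery of sparse signals with applications to multistage high-throughput studies.
{\em Journal of the Royal Statistical Society, Series B} 79, 197--223.

\bibitem[Erd\H{o}s and Tur\'an(1948)]{ET}
Erd\H{o}s, P. and P. Tur\'an (1948).
On a problem in the theory of uniform distribution, I and II.
{\em Indagationes Mathematicae} 10, 370--378 and 406--413.

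\bibitem[Esseen(1945)]{Esseen}
Esseen, C.-G. (1945).
Fourier analysis of distribution functions.
{\em Acta Mathematica} 77, 1--125.

\bibitem[Hou(2019)]{Hou}
Hou, J. (2019).
Empirical process of multivariate Gaussian under general dependence.
arXiv:1910.09319.

\bibitem[Huo and Shimizu(2023)]{HuoShimizu}
Huo, W. and Y. Shimizu (2023).
A tail estimate for empirical processes of multivariate Gaussian under general dependence.
arXiv:2303.11635.

\bibitem[Jeng(2021)]{Jeng21}
Jeng, X. J. (2021).
Estimating the proportion of signal variables under arbitrary covariance dependence.
arXiv:2102.09053.

\bibitem[Jeng and Chen(2019)]{JengChen}
Jeng, X. J. and X. Chen (2019).
Variable selection via adaptive false negative control in linear regression.
{\em Electronic Journal of Statistics} 13, 5306--5333.

\bibitem[Jeng and Hu(2020)]{JengHu}
Jeng, X. J. and Y. Hu (2020).
Weak signal inclusion under sparsity and dependence.
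arXiv:2006.15667.

\bibitem[Jeng et~al.(2024)]{JHSL}
Jeng, X. J., Y. Hu, Q. Sun, and Y. Li (2024).
Weak signal inclusion under dependence and applications in genome-wide association study.
{\em Annals of Applied Statistics} 18, 841--857. Statements are quoted from arXiv:2212.13574.

\bibitem[Jin and Cai(2007)]{JinCai}
Jin, J. and T. T. Cai (2007).
Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons.
{\em Journal of the American Statistical Association} 102, 495--506.

\end{thebibliography}

\end{document}
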